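# Choosing a Reliable Hypothesis When Every Hypothesis Is Wrong

Claude

*Autonomous unpublished manuscript*

**Abstract**

An algorithm watches one run of a stationary ergodic process and must settle on a hypothesis whose loss is within $\epsilon$ of the best in a countable class. The process need not belong to the class or satisfy any mixing condition, so in general the number of observations needed cannot be bounded. We ask instead that the algorithm be *resolute*: on each such process, it should change its hypothesis finitely often in expectation. For every loss with values in $[0,1]$, and with mixtures of hypotheses allowed, we prove that a randomized algorithm can do this when $\epsilon$ is above the regret rate of the class against an adversary, and cannot when $\epsilon$ is below it. For binary predictors and $0<\epsilon<1/2$, it can be done exactly when the Littlestone dimension is finite, and then neither randomness nor mixtures are needed. For randomized algorithms that guess one of $N$ hypotheses, the optimal worst case expected number of changes is $(1+o(1))(\ln N)/\epsilon$ as $N\to\infty$ and $\epsilon\to0$.

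## 1 Introduction

We consider an observer who sees a single time series, cannot reset the system that produces it, and wants to settle on one model. Evans, Rajagopalan and Vazirani [10] asked two things of such an observer. It should be resolute, changing its model finitely often in expectation, and it should be reliable, in that its models predict well. They achieved both for any countable class of stochastic machines, provided that the data come from a machine in the class.

That proviso is seldom met, since the models of an experimental science are approximations. We replace it by an assumption suited to a dynamical system in equilibrium, that the observations are stationary and ergodic. The goal is then to settle on a nearly best model in the class. The two settings are incomparable, because the machines of [10] need not be stationary.

Under mixing conditions there are sample bounds for this problem (see [2]). Under ergodicity alone there are limit theorems, such as the theorem of Adams and Nobel [1] that frequencies converge uniformly over countable classes of finite VC dimension. These can have no rate, since even one ergodic average may converge arbitrarily slowly [16]. We show that the number of changes of hypothesis behaves much better than the number of observations. It has bounds that hold for all ergodic sources at once, and one can say which classes admit them.

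The closest earlier results are upcrossing inequalities. Bishop [5] bounded the number of times an ergodic average crosses an interval, which handles the comparison of two hypotheses. Krawczak [15] and Hochman [14] treat subadditive processes, which covers the loss of the best hypothesis in hindsight. However, the best loss can hold still while the hypothesis achieving it keeps changing. Comparing hypotheses in pairs costs a factor polynomial in their number, and gives nothing for an infinite class.

Our characterization is in terms of on-line learning against an adversary [17]. Dawid and Tewari [8] related on-line learning to learning at a uniform rate under all stochastic processes. Their processes may be non-stationary, and so can imitate the adversary directly. Ours are stationary, and the observer may take as long as it likes. Also related is selective learning [9, 18], where the learner commits to a model on one window of a finite worst case sequence. We borrow two ideas from that work: running an on-line learner on whole blocks of data, and choosing a time scale at random.

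## 2 The Problem and Results

We are given a countable class $\mathcal M$ of hypotheses, a loss with values in $[0,1]$, and a tolerance $\epsilon$. After each observation the algorithm announces a guess. It is *resolute* if the expected number of changes of guess is finite on each ergodic source. It is *$\epsilon$-reliable* if, with probability 1, there is a last guess and its expected loss is within $\epsilon$ of the best in $\mathcal M$.

Our main result determines the tolerances at which the two properties are compatible, when guesses may be mixtures over $\mathcal M$. Let $\rho$ be the infimum of the regret per step that an on-line learner can guarantee on worst case sequences. The properties are compatible if $\epsilon>\rho$ and incompatible if $\epsilon<\rho$. In particular, a class can be identified resolutely to every accuracy if and only if it can be learned against an adversary.

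In two basic cases we dispense with mixtures. For $N$ hypotheses we give a randomized algorithm that makes at most $(1+1/\epsilon)(1+\ln N)$ changes in expectation. This is asymptotically optimal, including the constant, and $\epsilon=0$ is impossible even for $N=2$. For binary predictors and $0<\epsilon<1/2$, a deterministic algorithm succeeds if the Littlestone dimension is finite, and no algorithm succeeds otherwise.

The upper bounds all come from one lemma. Cut the time series into pieces, fit the best hypothesis to each piece, and charge for each cut in proportion to its distance from the origin. We show that the cheapest segmentation has few cuts on average, whatever the size of the class. Each of our algorithms is designed so that a long run of changes forces a cut. For the lower bounds we blend Markov sources so slowly that the algorithm must commit itself before it discovers the blend. Nested blends let us turn any resolute and reliable algorithm into an on-line learner.

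We first describe the algorithms, then prove them resolute and reliable, and then give the lower bounds. We make no claims about running time.

## 3 Model

Observations, or *letters*, lie in a measurable space $Z$. Each $M$ in the countable class $\mathcal M$ has a measurable loss $\ell(M,\cdot):Z\to[0,1]$. For example, a letter may be a window of a binary time series, and the loss may record whether $M$ mispredicts its last bit from the others. A *mixture* is a probability vector on $\mathcal M$, and its loss is the corresponding average.

For a distribution $\mu$ on $Z$, let $L_\mu(h)$ be the expected loss of $h$, and let $L^*_\mu=\inf_{M\in\mathcal M}L_\mu(M)$. Given $\epsilon$, call $h$ *good* for $\mu$ if $L_\mu(h)\le L^*_\mu+\epsilon$, and *bad* otherwise.

A *source* $P$ is a stationary process $z_1,z_2,\ldots$. Its *marginal* is the law of $z_1$. The guess $G_n$ of an algorithm is a measurable function of $z_1,\ldots,z_n$ and of coins independent of the source. Let
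$$C(P)\overset{\text{def}}{=}E\,|\{n\ge1:G_n\ne G_{n-1}\}|.$$
The algorithm is resolute if $C(P)<\infty$ for every ergodic $P$. It is $\epsilon$-reliable if, on every ergodic source, almost surely the guesses are eventually constant and the last guess is good for the marginal.

For integers $0\le a\le b$, define the cost, the best cost and the excess on $(a,b]$ by
$$c(h;a,b)=\sum_{a<t\le b}\ell(h,z_t),\qquad m(a,b)=\inf_{M\in\mathcal M}c(M;a,b),\qquad e(h;a,b)=c(h;a,b)-m(a,b).$$
The best cost is superadditive: $m(a,b)\ge m(a,n)+m(n,b)$ for $a\le n\le b$.

An *on-line learner* with horizon $T$ is a measurable map $O$ from strings of length less than $T$ to mixtures. Its *regret rate* is
$$\sup_{y_1\cdots y_T}\ \frac1T\Big(\sum_{k=1}^T\ell\big(O(y_1\cdots y_{k-1}),y_k\big)-\inf_M\sum_{k=1}^T\ell(M,y_k)\Big).$$
Let $\rho\ge0$ be the infimum of this rate over all $T$ and $O$. By superadditivity, restarting a learner every $T$ steps does not increase its rate. So a horizon may be replaced by any of its multiples.

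A class of *binary predictors* consists of measurable functions $M:X\to\{0,1\}$, with $Z=X\times\{0,1\}$ and $\ell(M,(x,y))=|M(x)-y|$. The same formula gives the loss of a *randomized predictor* $h:X\to[0,1]$. The *Littlestone dimension* $d$ is the supremum of the depths of complete binary trees, with internal nodes labelled by points of $X$, in which the turns along each path are the values of some $M\in\mathcal M$.

Let $d^*$ be the Littlestone dimension of the dual class, which consists of the functions $M\mapsto\ell(M,z)$ for $z\in Z$. The functions $\ell(M,\cdot)$ have dimension $d$, and the dual of a class of finite Littlestone dimension has finite Littlestone dimension [4]. Hence $d^*$ is finite whenever $d$ is.

## 4 The algorithms

### 4.1 The Witness algorithm

Fix $\eta>0$ and an on-line learner $O$ with regret rate $r$ and horizon $T\ge2/\eta^2$. The algorithm keeps a list of letters, initially empty, and works in *rounds*.

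- While the list is $y_1\cdots y_{k-1}$, guess $p_k=O(y_1\cdots y_{k-1})$.
- A round that begins at time $s$ ends at the first $n>s$ with
$$e(p_k;s,n)>(r+\eta)(n-s)+\eta(s+n)+1.$$
- Then choose $t$ uniformly from $(s,n]$ and append the witness $y_k=z_t$. If the list now has length $T$, empty it. The next round begins at $n$.

**Theorem 1** *Let $\mathcal M$ be a countable class with losses in $[0,1]$, and let guesses be mixtures.*

*A. The Witness algorithm is $(r+2\eta)$-reliable, and $C(P)\le2T(1+1/\eta)$ for every source. Hence for every $\epsilon>\rho$ there is a resolute and $\epsilon$-reliable algorithm.*

*B. For $\epsilon<\rho$ there is no resolute and $\epsilon$-reliable algorithm.*

### 4.2 The Marking algorithm

Say that $M$ is *$\epsilon$-refuted* on $(s,n]$ if
$$e(M;s,n)>\epsilon(s+n)+1.$$
Let $|\mathcal M|=N$. The algorithm works in *phases*, following the marking strategy for uniform task systems [6].

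- When a phase begins, at time $a$, unmark all hypotheses and put them in a fresh uniformly random order.
- At time $n$, mark every hypothesis that is $\epsilon$-refuted on $(s,n]$ for some $s\in[a,n)$. If all are marked, begin a new phase.
- Always guess the first unmarked hypothesis.

Write $H_N=1+1/2+\cdots+1/N$.

**Theorem 2** *Let $|\mathcal M|=N\ge2$, and let guesses be members of $\mathcal M$.*

*A. For $\epsilon>0$, the Marking algorithm is $\epsilon$-reliable, and $C(P)\le(1+L^*_\mu/\epsilon)H_N$ for every source with marginal $\mu$.*

*B. There is a class of size $N$ for which every $\epsilon$-reliable algorithm has $\sup_PC(P)\ge(H_N-1)/(16\epsilon)$ if $0<\epsilon\le1/4$, and $\sup_P C(P)\ge(1-o(1))(\ln N)/\epsilon$ as $N\to\infty$ and $\epsilon\to0$. The suprema are over ergodic sources. For this class no algorithm is resolute and $0$-reliable.*

*C. For $0<\epsilon\le1$ there is an $\epsilon$-reliable algorithm with $C(P)=O(\epsilon^{-2}\ln^2N)$ for every source, which on every individual sequence and for every $n$ satisfies*
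$$E\sum_{t=1}^n\ell(G_{t-1},z_t)\le m(0,n)+O\big(\epsilon n+\sqrt{n\ln N}\big).$$

### 4.3 The Patient algorithm

Let $\mathcal M$ be a class of binary predictors. Write $\mu(a,b)$ for the empirical distribution of the letters in $(a,b]$, and let
$$\|\mu-\nu\|\overset{\text{def}}{=}\sup_M|L_\mu(M)-L_\nu(M)|.$$
The algorithm is deterministic. It starts with any member of $\mathcal M$ and works in *epochs*.

- In an epoch that begins at time $a$, keep the old guess until time $a'=2a+1$. Then guess the first $M\in\mathcal M$ with the fewest errors on $(a,a']$.
- Begin a new epoch at the first $n>a'$ with $\|\mu(a,n)-\mu(a,a')\|>\epsilon/2$.

**Theorem 3** *Let $\mathcal M$ be a countable class of binary predictors of Littlestone dimension $d$, and let $0<\epsilon<1/2$.*

*A. If $d$ is finite, the Patient algorithm is $\epsilon$-reliable, and $C(P)=O(d^*/\epsilon^2)$ for every source.*

*B. If $d$ is infinite, no algorithm is resolute and $\epsilon$-reliable, even if it uses coins and guesses arbitrary randomized predictors.*

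## 5 Resoluteness

This section proves the bounds on $C(P)$ in part A of each theorem. We begin with the lemma that they share.

Let $f$ be a nonnegative measurable function on finite strings that vanishes on the empty string and satisfies $f(uv)\ge f(u)+f(v)$. Write $f(a,b)$ for $f(z_{a+1}\cdots z_b)$. If $S$ is a set of integers in $[A,B]$, let $f_S(A,B)$ be the sum of $f$ over the pieces into which $S$ cuts $(A,B]$. Call a nonempty interval $(a,b]$ *$\epsilon$-critical* if, for all $0\le A\le a$ and $B\ge b$, there is a set $S\subseteq[a,b]$ with
$$f(A,B)-f_S(A,B)>\epsilon\sum_{s\in S}s.$$

**Lemma 4** *Suppose the source satisfies $Ef(0,T)\le\gamma T$ for all $T$. Then the largest number of pairwise disjoint $\epsilon$-critical intervals has expectation at most $\gamma/\epsilon$.*

**Proof:** We move the origin in an extremal sum, a device due to Bishop [5]. Fix $R<T$. For $0\le t\le T$ let
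$$W(t)=\min_{S\subseteq\{t+1,\ldots,T-1\}}\Big(f_S(t,T)+\epsilon\sum_{s\in S}(s-t)\Big),$$
and let $S_t$ attain the minimum.

For $t<T$, the set $S_t\setminus\{t+1\}$ is a candidate for $W(t+1)$. Deleting the first letter of the first piece cannot increase $f$, and the price of each cut falls by $\epsilon$. Therefore $W(t+1)\le W(t)-\epsilon|S_t|$. Since $W(0)\le f(0,T)$ and $W(T)=0$,
$$\epsilon\sum_{t<T}|S_t|\le f(0,T).\tag{1}$$

Let $U_t$ be the largest number of disjoint subintervals of $(0,R]$ that are critical for the shifted sequence $z_{t+1},z_{t+2},\ldots$. Let $(a,b]$ be such a subinterval, with $t\le T-R$. Then $S_t$ has an element strictly between $t+a$ and $t+b$. Otherwise $(t+a,t+b]$ would lie in a single piece $(t+A,t+B]$, and criticality would supply further cuts that save more than they cost.

Hence $U_t\le|S_t|$. By stationarity and (1),
$$\epsilon(T-R+1)\,EU_0\le\gamma T.$$
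Let $T\to\infty$ and then $R\to\infty$. ■

Call an interval *$\epsilon$-turbulent* if every $M\in\mathcal M$ is $\epsilon$-refuted on some subinterval of it.

**Lemma 5** *For a source with marginal $\mu$, the largest number of pairwise disjoint $\epsilon$-turbulent intervals has expectation at most $L^*_\mu/\epsilon$.*

**Proof:** Take $f=m$, so that $Ef(0,T)\le L^*_\mu T$. It suffices to show that a turbulent interval $(a,b]$ is critical. Given $A$ and $B$, choose $M$ with $c(M;A,B)\le m(A,B)+1$. It is refuted on some $(s,n]\subseteq(a,b]$, so
$$m_{\{s,n\}}(A,B)\le c(M;A,B)-e(M;s,n)<m(A,B)-\epsilon(s+n).\qquad■$$

The bound in Lemma 5 does not depend on the size or structure of the class. These matter only for the number of changes needed to get through one turbulent interval.

### 5.1 The Witness algorithm

Put $b_0=0$, and let $b_{j+1}$ be the least $b$ for which $(b_j,b]$ is $\eta$-turbulent, or $\infty$ if there is none. Let $J$ be the number of $j\ge1$ with $b_j$ finite. By Lemma 5, $EJ\le1/\eta$.

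Now fix the data, so that only the algorithm's coins are random, and fix a time $R$. A *session* consists of the $T$ rounds between two emptyings of the list. Consider a session that begins at $a<R$, where $b_j\le a<b_{j+1}$. Put $b=\min(R,b_{j+1}-1)$, and call the session *short* if it ends by time $b$.

**Claim** *Given the coins used before it, the session is short with probability at most $1/2$.*

**Proof:** The interval $(b_j,b]$ is not turbulent, so some $M$ is not $\eta$-refuted on any subinterval of it. Choose the first such $M$. It does not depend on the coins of this session.

Suppose round $k$ of the session occupies $(s,n]$ with $n\le b$. Then
$$\frac1{n-s}\sum_{s<t\le n}\big(\ell(p_k,z_t)-\ell(M,z_t)\big)=\frac{e(p_k;s,n)-e(M;s,n)}{n-s}>r+\eta.$$
Let $\Delta_k$ be this average minus $\ell(p_k,y_k)-\ell(M,y_k)$. If round $k$ does not end by time $b$, let $\Delta_k=0$. The interval $(s,n]$ and the guess $p_k$ are determined before $y_k$ is drawn. So the $\Delta_k$ are martingale differences, each of variance at most 1.

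If the session is short, the regret bound for $O$ on $y_1\cdots y_T$ gives
$$\sum_{k=1}^T\Delta_k>(r+\eta)T-rT=\eta T.$$
By Chebyshev's inequality this has probability at most $1/(\eta^2T)\le1/2$. ■

For each $j$, at most one session that is not short begins before $R$ and in $[b_j,b_{j+1})$. So there are at most $J+1$ such sessions. By the claim, the expected number of all sessions that begin before $R$ is at most $2(J+1)$. Each makes at most $T$ changes. Letting $R\to\infty$ and averaging over the data gives $C(P)\le2T(1+1/\eta)$.

### 5.2 The Marking algorithm

The phases and the marking times depend only on the data. Completed phases are disjoint and $\epsilon$-turbulent, so the expected number of phases is at most $1+L^*_\mu/\epsilon$.

Within a phase, list the hypotheses by marking time, breaking ties by index and putting any that are never marked at the end. The $j$th from the end can be guessed only if it precedes, in the random order, the $j-1$ that follow it in the list. This has probability $1/j$. So a phase has at most $H_N$ guesses in expectation, and the expected total number of guesses is at most $(1+L^*_\mu/\epsilon)H_N$.

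### 5.3 The Patient algorithm

Here we apply Lemma 4 to a function defined by a supremum over martingales, in the manner of Burkholder [7].

A *splitting* of a finitely supported distribution $\mu$ is a finite tree with positive probabilities on its edges and distributions at its nodes. The root carries $\mu$, and each internal node carries the weighted average of the distributions at its children. A random walk from the root to a leaf gives a martingale $\mu_0,\mu_1,\ldots$. Let $\psi(\mu)$ be the supremum, over all splittings, of the expected number of steps with $\|\mu_t-\mu_{t-1}\|>\epsilon/4$.

**Lemma 6** $\Psi\overset{\text{def}}{=}\sup_\mu\psi(\mu)=O(d^*/\epsilon^2)$.

**Proof:** We use the following theorem of Alon et al. [3]. There is a constant $\kappa$ such that, for every class of Littlestone dimension $d^*$ and every $T$, some randomized on-line predictor makes in expectation at most $\kappa\sqrt{d^*T}$ more mistakes than the best function in the class, on every sequence of $T$ labelled points. We combine it with a symmetrization as in [19].

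Fix a splitting. Say that the walk *moves* when its distribution is more than $\epsilon/8$ away from its distribution at the previous move, or at the root if there has been no move. Let $D$ be the number of moves. Every step of length more than $\epsilon/4$ ends in a move, so it suffices to bound $ED$.

Let $\nu_0=\mu$. Let $\nu_k$ be the distribution at the $k$th move, or at the leaf if $D<k$, and let $\mathcal F_k$ be the history up to that point. Choose $M_k\in\mathcal M$ and $\sigma_k=\pm1$, as functions of $\mathcal F_k$, so that
$$\sigma_k\big(L_{\nu_k}(M_k)-L_{\nu_{k-1}}(M_k)\big)$$
is nonnegative, and exceeds $\epsilon/8$ if $k\le D$.

Draw a letter $z$ from the distribution at the leaf. Its law given $\mathcal F_k$ is $\nu_k$. With fresh randomness, draw $(M'_k,\sigma'_k)$ from the law of $(M_k,\sigma_k)$ given $\mathcal F_{k-1}$. Then
$$E\,\sigma_k\ell(M_k,z)=E\,\sigma_kL_{\nu_k}(M_k),\qquad E\,\sigma'_k\ell(M'_k,z)=E\,\sigma_kL_{\nu_{k-1}}(M_k),$$
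and so
$$E\sum_{k=1}^T\big(\sigma_k\ell(M_k,z)-\sigma'_k\ell(M'_k,z)\big)\ge\frac{\epsilon T}8\Pr(D\ge T).\tag{2}$$

Now run the on-line predictor for the dual class. At step $k$, a fair coin selects $(M,\sigma)$ to be $(M_k,\sigma_k)$ or $(M'_k,-\sigma'_k)$. The point presented is $M$, and its label is $(1+\sigma)/2$. Say that a prediction $b\in\{0,1\}$ *gains* $\sigma b$. The gain is the label minus the indicator of a mistake, so the regret bound applies to gains.

Given $\mathcal F_{k-1}$ and the earlier presentations, $(M,\sigma)$ and $(M,-\sigma)$ have the same law. So the predictor's expected gain is 0. The expected gain of the dual function $\ell(\cdot,z)$ is half the left side of (2). Therefore
$$\frac{\epsilon T}{16}\Pr(D\ge T)\le\kappa\sqrt{d^*T}.$$
For $T=\lceil(32\kappa/\epsilon)^2d^*\rceil$ this gives $\Pr(D\ge T)\le1/2$. The subtree below the $T$th move is again a splitting. Hence $\Pr(D\ge jT)\le2^{-j}$, and $ED\le2T$. ■

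If $\mu=\sum_iw_i\mu_i$ is a finite convex combination, then joining splittings of the $\mu_i$ under a common root shows that
$$\psi(\mu)\ge\sum_iw_i\Big(\psi(\mu_i)+\mathbf 1\big[\|\mu_i-\mu\|>\epsilon/4\big]\Big).\tag{3}$$
Let $f(a,b)=(b-a)\,\psi(\mu(a,b))$, with $f(a,a)=0$. By (3) it is superadditive, and $f(0,T)\le\Psi T$. It is measurable, because it depends only on which vectors in $\{0,1\}^{b-a}$ occur as loss patterns of the countably many $M$ on $(a,b]$.

We check that a completed epoch $(a,n]$ is $\frac13$-critical. Given $A$ and $B$, the triangle inequality gives an $s\in\{a',n\}$ with $\|\mu(a,s)-\mu(A,B)\|>\epsilon/4$. By (3), and since $s>2a$,
$$f(A,B)-f_{\{a,s\}}(A,B)\ge s-a>\tfrac13(a+s).$$
Each epoch makes at most one change, so Lemma 4 gives $C(P)\le1+3\Psi=O(d^*/\epsilon^2)$.

## 6 Reliability

Let the source be ergodic with marginal $\mu$. By the ergodic theorem, almost surely $c(M;a,n)/n\to L_\mu(M)$ for all $a$ and all $M\in\mathcal M$. By dominated convergence the same then holds for all mixtures at once. By Section 5, each algorithm almost surely has a last round, phase or epoch. Let it begin at $a$, and let $h$ be the last guess.

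For the Witness algorithm, all $M$ and all $n>a$ satisfy
$$c(h;a,n)-c(M;a,n)\le(r+2\eta)n+\eta a+1.$$
Dividing by $n$ and letting $n\to\infty$ gives $L_\mu(h)\le L^*_\mu+r+2\eta$.

For the Marking algorithm, $h$ is never refuted on $(a,n]$. The same argument gives $L_\mu(h)\le L^*_\mu+\epsilon$.

For the Patient algorithm, letting $n\to\infty$ for each $M$ gives $\|\mu-\mu(a,a')\|\le\epsilon/2$. Since $h$ is optimal for $\mu(a,a')$, it is good for $\mu$.

This completes part A of all three theorems.

### 6.1 The Guarded algorithm

Theorem 2C asks for good predictions at every finite time as well. We use the Shrinking Dartboard algorithm [12]. With parameter $\eta\le1/2$, it changes its hypothesis with probability at most $\eta$ at each step. On any fixed sequence of $t$ letters, its expected cost exceeds the best cost by at most $\eta t+(\ln N)/\eta$.

Run the Marking algorithm in the background, and divide time after the first step into blocks $(2^j,2^{j+1}]$. In each block, use the Marking algorithm's guess until that guess is marked. Call this event an *alarm*. After an alarm, finish the block with a fresh copy of Shrinking Dartboard, with parameter
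$$\eta_j=\min\Big\{\frac12,\ \sqrt{\frac{\ln N}{2^j}},\ \frac{\ln N}{\epsilon2^j}\Big\}.$$

**Proof (Theorem 2C):** By Section 5.2 the expected number of alarms is at most $(1+1/\epsilon)H_N$. Each causes at most $2+(\ln N)/\epsilon$ changes in expectation, and a block with no alarm has no changes. This bounds $C(P)$. The algorithm eventually agrees with the Marking algorithm, so it is $\epsilon$-reliable.

In block $j$, the first guess is unrefuted until the alarm. So its excess on any initial part of the block, up to and including the alarm, is at most $3\epsilon2^j+2$. After the alarm the expected excess is $O(\epsilon2^j+\sqrt{2^j\ln N})$. (If $\eta_j=1/2$, then $2^j\le4\ln N$, and the trivial bound $2^j$ suffices.) Sum over the blocks with $2^j<n$. By superadditivity, the best costs of the pieces add up to at most $m(0,n)$. ■

### 6.2 Finite state machines

The Marking algorithm also applies to hypotheses with memory. A $k$-state predictor for a binary sequence, as in [11], has a transition table, a predicted bit for each state, and a start state. There are $N=2^kk^{2k+1}$ of them.

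Start all $N$ machines afresh at the beginning of each phase. Let $c(M;s,n)$ count the errors of the running machine on $(s,n]$. Let $m(s,n)$ be the fewest errors on $(s,n]$ of any machine started at time $s$. This is a superadditive function of the string.

The best machine on $(A,B]$ is in some state when a phase $(a,b]\subseteq(A,B]$ begins. From then on it coincides with one of the $N$ running machines. So the proof of Lemma 5 shows that completed phases are critical, and the count in Section 5.2 applies with $\gamma=1$. The last guess makes at most $m(a,n)+\epsilon(a+n)+1$ errors on $(a,n]$, and $m(a,n)\le m(0,n)$. We obtain the following.

**Corollary 7** *Let $k\ge2$ and $0<\epsilon\le1$. On every stationary binary source, the algorithm changes or restarts its $k$-state predictor $O((k\log k)/\epsilon)$ times in expectation. Almost surely it makes at most $\epsilon n+O(1)$ more errors on the first $n$ bits than the best $k$-state predictor in hindsight, where the $O(1)$ term depends on the run.*

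## 7 Lower bounds

A *Markov source* is a function of a stationary irreducible Markov chain with countably many states. Such sources are ergodic, and they are a familiar means of defeating estimators (see [13]). They are the only sources we need.

Let $P_1,P_2,\ldots$ be finitely or countably many Markov sources, with marginals $\mu_i$ and stationary state distributions $\pi_i$. Let $w_i>0$ sum to 1, and let $0<\delta_i<1$. Their *blend* runs on the disjoint union of the state spaces. In component $i$ it takes a step of the $i$th chain with probability $1-\delta_i$. Otherwise it jumps: it picks a component $j$ with probability proportional to $w_j\delta_j$, and a state from $\pi_j$.

This chain is irreducible. The distribution $\sum_iw_i\pi_i$ is stationary, because jumps remove mass $w_j\delta_j\pi_j$ from component $j$ and return the same mass. So the blend is a Markov source with marginal $\sum_iw_i\mu_i$. With probability at least $w_i(1-\delta_i)^n$ it starts in component $i$ and emits $n$ letters without jumping. Given this event, those letters are distributed as under $P_i$.

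The definition of resoluteness lets the bound depend on the source. Our first lemma shows that this freedom is of no use.

**Lemma 8** *For a resolute algorithm, the supremum $\bar C$ of $C(P)$ over Markov sources is finite.*

**Proof:** Otherwise choose $P_i$ and $n_i\ge1$, for $i\ge1$, so that the expected number of changes on $P_i$ by time $n_i$ is at least $2^i$. Blend with $w_i=2^{-i}$ and $\delta_i=1/(2n_i)$. Every component contributes at least $1/2$ to $C(P)$, so $C(P)=\infty$. ■

**Lemma 9** *Fix a resolute and $\epsilon$-reliable algorithm, finitely many Markov sources $P_i$ with weights $w_i$, and $\beta>0$. Let $h_i$ be the last guess on $P_i$, and let $\mu=\sum_iw_i\mu_i$. If all $\delta_i$ equal a sufficiently small $\delta$, the blend $P$ satisfies*
$$C(P)\ge\sum_iw_i\big(C(P_i)+\Pr(h_i\text{ is bad for }\mu)\big)-\beta.\tag{4}$$

**Proof:** Let $Y_n$ be the number of changes by time $n$, plus 1 if $G_n$ is bad for $\mu$. On $P$ a bad guess must later be changed, so
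$$C(P)\ge E_PY_n\ge(1-\delta)^n\sum_iw_iE_{P_i}Y_n.$$
As $n\to\infty$, $E_{P_i}Y_n$ tends to $C(P_i)+\Pr(h_i\text{ is bad for }\mu)$. Choose $n$ large and then $\delta$ small. ■

Below, we always blend with the largest $\delta\in\{1/2,1/4,\ldots\}$ that satisfies (4).

### 7.1 From identification to on-line learning

The next lemma implies Theorem 1B: letting $K\to\infty$ and then $q\to\infty$ gives $\rho\le\epsilon$.

**Lemma 10** *Given a resolute and $\epsilon$-reliable algorithm, and integers $q\ge2$ and $K\ge1$, there is an on-line learner with horizon $q^K$ and regret rate at most*
$$\epsilon+\frac1q+\frac{q(\bar C+1)}K.$$

**Proof:** We attach a Markov source $P(u)$ to every string $u$ of length $q^k$, for $0\le k\le K$. If $k=0$, the source repeats the letter $u$ forever. Otherwise cut $u$ into $q$ equal parts $u_1,\ldots,u_q$, and blend $P(u_1),\ldots,P(u_q)$ with equal weights and $\beta=1/K$.

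The marginal of $P(u)$ is the empirical distribution $\mu_u$ of $u$. The essential point is that $P(u)$ depends on $u$ alone, and not on the letters that follow $u$. The dependence is measurable, by induction on $k$: the states are the positions of $u$, and (4) is a measurable test that selects one of countably many transition matrices.

Fix a string $y$ of length $T=q^K$, and for each $k$ cut it into blocks of length $q^k$. Let $C_k$ be the average of $C(P(u))$ over these blocks. For $k\ge1$, let $b_k$ be the average probability that the last guess on $P(u_1)$ is bad for $\mu_u$. By (4),
$$C_k\ge C_{k-1}+\frac{b_k}q-\frac1K.$$
Since $C_0\ge0$ and $C_K\le\bar C$,
$$\sum_{k=1}^Kb_k\le q(\bar C+1).\tag{5}$$

The learner picks $k$ uniformly from $\{1,\ldots,K\}$. In each block $u$ of length $q^k$, it plays a fixed hypothesis during the first part $u_1$. At that point it knows $P(u_1)$. It draws $h$ from the law of the last guess on $P(u_1)$, and plays $h$ for the rest of the block. Its cost on the block is at most
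$$\frac{|u|}q+|u|\,L_{\mu_u}(h)\le|u|\Big(L^*_{\mu_u}+\epsilon+\frac1q+\mathbf 1[h\text{ is bad for }\mu_u]\Big).$$
By superadditivity, the terms $|u|L^*_{\mu_u}$ add up to at most the best cost on $y$. Averaging over $k$ and using (5) gives the stated rate in expectation. Finally, replace each random play by its mean, which is a mixture. ■

**Proof (Theorem 3B):** Suppose that some algorithm is resolute and $\epsilon$-reliable. Lemmas 8 to 10 hold, with the same proofs, when guesses and plays are randomized predictors. Put $\lambda=1/2-\epsilon$, $q=\lceil3/\lambda\rceil$ and $K=\lceil3q(\bar C+1)/\lambda\rceil$. Lemma 10 gives a learner with horizon $q^K$ and regret rate less than $1/2$.

If $d\ge q^K$, present this learner with a uniformly random path in a Littlestone tree of depth $q^K$. Its expected loss is $1/2$ per step, while on every path some $M$ has loss 0. This is a contradiction, so $d<q^K$. ■

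For fixed $\epsilon$ the proof shows that every class needs $\bar C+1=\Omega(\log d)$. This order is attained. The class of all predictors on $d$ points has $d^*\le\log_2(2d)$, so the Patient algorithm makes $O(\log d)$ changes on it in expectation.

The expectation in the definition of resoluteness is essential. Thresholds at rational points of $[0,1]$ have VC dimension 1, so by [1] we have $\|\mu(0,n)-\mu\|\to0$ almost surely on every ergodic source. It follows that $\|\mu(a,n)-\mu\|\to0$ as $a\to\infty$, uniformly in $n>2a$. So the Patient algorithm almost surely has a last epoch, and it is $\epsilon$-reliable. But this class has infinite Littlestone dimension. Hence for $\epsilon<1/2$, every $\epsilon$-reliable algorithm makes infinitely many changes in expectation on some ergodic source.

### 7.2 Finite classes

For Theorem 2B, let $Z=\{0,1\}^N$, and let the loss of hypothesis $i$ be the $i$th coordinate of the letter. We may assume that the algorithm is resolute, since otherwise the supremum is infinite.

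**Lemma 11** *Let $0<\alpha<1$, and let $\Lambda$ be a positive integer with $\Lambda\epsilon<1-\alpha$. Every resolute and $\epsilon$-reliable algorithm that guesses members of this class has*
$$\bar C\ge\Lambda\sum_{j=2}^N\frac1j\Pr\big(\mathrm{Bin}(j,\alpha)\ge2\big).$$

**Proof:** Put $\theta=(1-\alpha)/\Lambda>\epsilon$ and $v_s=1-s\theta$. For each hypothesis $i$ and each *level* $s\in\{1,\ldots,\Lambda\}$, take an independent bit $\xi_{i,s}$ that equals 1 with probability $v_s/v_{s-1}$. The bits determine the letter whose $i$th coordinate is $1-\prod_s\xi_{i,s}$.

We *release* the bits one at a time: first those of level 1, then those of level 2, and so on. Within each level the order is uniformly random, and independent of everything else.

Define sources $P_0,\ldots,P_{N\Lambda}$ inductively. The source $P_k$ is a function of the ordered names of the first $k$ bits released and of the values of the other bits. The source $P_0$ repeats the letter determined by all the bits. The source $P_k$ blends the two versions of $P_{k-1}$ that correspond to the two values of the $k$th bit, weighted by their probabilities. Its marginal $\mu_k$ is the conditional law of the letter given the unreleased bits.

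Let $h$ be the last guess in a run on $P_{k-1}$ with fresh randomness. Averaging (4) over the bits and the order gives
$$E\,C(P_k)\ge E\,C(P_{k-1})+\Pr(h\text{ is bad for }\mu_k)-\beta.\tag{6}$$

Suppose the $k$th bit has level $s$, and that $j$ bits of this level are unreleased just before it. Call $i$ a *leader* if $\xi_{i,s}$ is one of these $j$ bits and $\xi_{i,s}=\cdots=\xi_{i,\Lambda}=1$. Each of the $j$ candidates is a leader independently, with probability $v_\Lambda/v_{s-1}\ge\alpha$.

Under $\mu_{k-1}$, a leader has loss $(s-1)\theta$, and every other hypothesis has loss at least $s\theta$. Suppose there are at least two leaders. Since $\theta>\epsilon$, reliability forces $h$ to be one of them. The $k$th bit is chosen uniformly among the $j$, independently of the bit values and of $h$. So it is $\xi_{h,s}$ with probability $1/j$. In that case $h$ has loss $s\theta$ under $\mu_k$, while another leader still has loss $(s-1)\theta$, and $h$ is bad. Therefore
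$$\Pr(h\text{ is bad for }\mu_k)\ge\frac1j\Pr\big(\mathrm{Bin}(j,\alpha)\ge2\big).$$
Sum (6) over $k$, and let $\beta\to0$. ■

**Proof (Theorem 2B):** With $\alpha=1/2$, each probability in Lemma 11 is at least $1/4$. For $0<\epsilon\le1/4$, take $\Lambda=\lceil1/(2\epsilon)\rceil-1\ge1/(4\epsilon)$. This gives $\bar C\ge(H_N-1)/(16\epsilon)$. For $\epsilon=0$ every $\Lambda$ is allowed, which contradicts Lemma 8.

For general $\alpha$, the sum in Lemma 11 is at least
$$H_N-\sum_{j\ge1}\frac{(1-\alpha)^j}j-\sum_{j\ge1}\alpha(1-\alpha)^{j-1}=H_N-\ln\frac1\alpha-1.$$
Taking $\alpha=1/\ln N$ and $\Lambda=\lceil(1-\alpha)/\epsilon\rceil-1$ gives $\bar C\ge(1-o(1))(\ln N)/\epsilon$. ■

## 8 Open questions

The Marking algorithm uses coins. With a fixed order in place of a random one, our proof gives only $N(1+1/\epsilon)$ changes. Can a deterministic algorithm that guesses members of the class achieve a bound polylogarithmic in $N$? It might try to extract its randomness from the position of the origin in the time series.

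Theorem 1 allows mixtures, and Theorems 2 and 3 remove them for finite classes and for binary predictors. We do not know which classes with general losses can do without them.

Finally, for binary predictors and fixed $\epsilon$, the optimal number of changes lies between the orders $\log d$ and $d^*$. It would be interesting to find a combinatorial quantity that determines it for each class.
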